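# Temporal Graphical Models with Fixed Effects and Feedback: How Long Must a Record Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many subjects are needed to learn a sparse temporal template from longitudinal event data when each subject has an unknown baseline risk and exposures may react both to that risk and to earlier outcomes. Let $d$ effects among $p$ event types be spread over $L$ lag windows, and let each record last $T$ periods. For every accuracy $\varepsilon\lesssim 1/T$, the minimax number of subjects is
$$\exp\!\big(\Theta(d/T^{1/L})\big)\,\frac{\log p}{\varepsilon^2},$$
up to the outcome rate and factors polynomial in $d$ and $T$. Two periods therefore identify the template, but polynomially many subjects suffice only when $T\gtrsim(d/\log d)^L$. For $T\ge Cd^L$ we give a sparsistent polynomial-time algorithm whose sample size is optimal up to a polynomial in $d$. The upper bounds need no incoherence, mixing or stationarity assumption, and no model of how exposures are chosen.

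## 1. Introduction

A health record lists the drugs a patient received and the conditions that followed. A purchase history lists promotions and sales in the same way. Geng et al. (2018) proposed to summarize such longitudinal event data (LED) by a sparse *template*, shared by all subjects, with one coefficient for each ordered pair of event types and each of $L$ time windows. For adverse drug reaction (ADR) discovery they added a *fixed effect* for each patient, because frail patients have more events whatever they are given. Their sparsistency theorem concerns independent draws from a single Poisson square root graphical model, and does not cover the estimator with fixed effects that they apply to data.

This leaves a basic question: *when every subject has a private baseline and exposures respond to outcomes, how many records, and of what length, are needed to recover the template?*

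The difficulty is the combination of *heterogeneity* and *feedback*. The self-controlled case series (Farrington, 1995) and its multi-drug version, MSCCS (Simpson et al., 2013), remove the baselines by conditioning. This is valid only if outcomes do not influence later exposures. Under feedback, fitting one baseline per subject leaves a bias that more subjects do not remove (Nickell, 1981). Guarantees for high-dimensional point processes (Hansen et al., 2015; Linkerhägner et al., 2026) allow feedback, but do not treat a private baseline for each of many short records.

The closest work is on panel data. Chamberlain (1992, 2022) and Wooldridge (1997) found moment conditions that tolerate both difficulties in multiplicative models, and Farrington et al. (2009) use a related reweighting for case series. These moments are nonlinear in the parameter and are known to be weak when covariates are persistent (Blundell et al., 2002). Bonhomme et al. (2025) characterize all feedback-robust moments, and derive efficiency bounds for a finite-dimensional parameter when the moments identify it. For the logit link, identification can fail at every $T$ (Bonhomme et al., 2023). In high dimensions, Chernozhukov et al. (2024) treat linear models with trend-stationary covariates as $N$ and $T$ both grow. To our knowledge, no earlier result gives the sample complexity in terms of record length, sparsity and number of windows.

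We study the template in the directed, log-linear form used by MSCCS. We make three contributions.

- We prove matching upper and lower bounds with exponent $d/T^{1/L}$. The lower bound holds for every estimator, whether or not it uses moment conditions. The upper bound shows in particular that the template is globally identified for every $T\ge2$.
- We give a polynomial-time algorithm for $T\ge Cd^L$. Its estimating equation is not the gradient of a convex loss, but a telescoping identity shows that it points toward the truth.
- We show that the same algorithm needs only two periods when exposures are stationary within subjects. The exponential barrier is thus caused by exposure patterns that drift along the record.

## 2. Background

### 2.1 Longitudinal Event Data

We aggregate time into periods of equal length and fix one outcome type. The vector $X_t\in\{0,1\}^p$ records which of $p$ exposure types are present at the start of period $t$. The variable $Y_t\in\{0,1\}$ records whether the outcome occurs during that period. A record consists of
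$$X_{2-L},\dots,X_T\quad\text{and}\quad Y_1,\dots,Y_T,\qquad T\ge2 .$$
We observe $N$ independent, identically distributed records, and write $\hat{\mathbb E}$ for the average over them.

### 2.2 Template Parameterization

The influence function of Geng et al. (2018) assigns each time difference to one of $L$ windows. We take each window to be one period long. The template is $w=(w_1,\dots,w_L)$, where $w_l\in\mathbb R^p$ contains the effects of the exposures of $l-1$ periods ago. With $Z_t:=(X_t,\dots,X_{t+1-L})$, the total effect in period $t$ is
$$w\cdot Z_t=\sum_{l=1}^L w_l\cdot X_{t+1-l}.$$

## 3. Modeling

Each subject has an unobserved baseline $\alpha\ge0$. We describe the order of events by $\sigma$-fields $\mathcal H_t\subseteq\mathcal G_t\subseteq\mathcal H_{t+1}$, which represent everything that exists just before and just after $X_t$ is drawn. Thus $\alpha$ is $\mathcal H_{2-L}$-measurable, $X_t$ is $\mathcal G_t$-measurable, and $Y_t$ is $\mathcal H_{t+1}$-measurable. These $\sigma$-fields may contain any further hidden variables.

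The first assumption is the log-linear outcome model.

**Assumption 1.** For $1\le t\le T$, $\ \mathbb E[Y_t\mid\mathcal G_t]=\alpha\exp(w^*\cdot Z_t)$.

The second says that exposures are never completely determined.

**Assumption 2.** For $2-L\le t\le T$, the coordinates of $X_t$ are independent given $\mathcal H_t$, with conditional means in $[\gamma,1-\gamma]$, where $0<\gamma\le 1/2$.

For example, a prescriber may choose any vector as a function of $\alpha$, the whole history and hidden information, after which each coordinate is flipped independently with probability $\gamma$. Some condition of this kind is necessary, since an exposure that never changes cannot be separated from $\alpha$.

The last assumption fixes the scale.

**Assumption 3.** $\|w^*\|_0\le d$, $\ \|w^*\|_1\le\omega$, and $\mu\le\mathbb E\alpha\le2\mu$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. The law of $\alpha$ and the feedback mechanism are otherwise unrestricted. Assumptions 1 and 3 force $\alpha\le e^\omega$. Throughout, $c$ and $C$ denote positive constants that depend only on $(L,\gamma,\omega)$ and may change between occurrences.

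## 4. Estimation

### 4.1 Self-Controlled Moments

For a candidate template $w$, put
$$V_t(w):=Y_te^{-w\cdot Z_t},\qquad \Delta:=w^*-w,\qquad u_t:=\Delta\cdot Z_t .$$
Write $\tilde{\mathbb E}[\,\cdot\,]:=\mathbb E[\alpha\,\cdot\,]/\mathbb E\alpha$, and let $\tilde{\mathbb P}$ be the corresponding law. Assumption 2 also holds under $\tilde{\mathbb P}$, because $\alpha$ is measurable from the start. Since $\mathbb E[V_t(w)\mid\mathcal G_t]=\alpha e^{u_t}$, every bounded $\mathcal G_t$-measurable $F$ satisfies
$$\mathbb E\big[F\,(V_{t+1}(w)-V_t(w))\big]=\mathbb E\alpha\cdot\tilde{\mathbb E}\big[F\,(e^{u_{t+1}}-e^{u_t})\big].\tag{1}$$
The right side vanishes at $w=w^*$. This is the moment condition of Chamberlain and Wooldridge. It detects a wrong template only to the extent that $e^{u_t}$ fails to be a martingale, and feedback can work to make it one.

### 4.2 Two Estimators

**Records of any length.** Let $T':=\min\{T,(2d)^L\}$. Let $\mathcal F$ be the finite set of functions $z\mapsto\mathbf 1\{v\cdot z\le\tau\}$ on $\{0,1\}^{pL}$ with $\|v\|_0\le4d$. Define
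$$\hat w\in\operatorname*{arg\,min}_{\|w\|_0\le d,\ \|w\|_1\le\omega}\ \max_{t<T',\,F\in\mathcal F}\ \Big|\hat{\mathbb E}\big[F(Z_t)(V_{t+1}(w)-V_t(w))\big]\Big|.\tag{2}$$
This estimator searches over supports and is not computationally efficient.

**Long records.** Define
$$\hat G(w):=\frac1{T-1}\sum_{t=1}^{T-1}\hat{\mathbb E}\big[Z_t\,(V_{t+1}(w)-V_t(w))\big].$$
We use a norm that penalizes recent windows more heavily:
$$\|v\|_\circ:=\sum_{l=1}^L\rho^{L-l}\|v_l\|_1,\qquad \rho:=8L\sqrt{2d/\gamma}.$$

**Algorithm 1.** Start from $z=0$ and $B=\rho^{L-1}\omega$. While $B\ge\varepsilon$, repeat the following steps, and then return $z$.

1. Set $\mathcal K=\{w:\|w\|_1\le\omega,\ \|w-z\|_\circ\le B\}$ and
$$\lambda=\frac{\mu e^{-2\omega}B}{16\rho^{2L}},\quad M=\sqrt{pL}\,(e^\omega+\lambda\rho^{L-1}),\quad n=\Big\lceil\Big(\frac{40\omega M}{\lambda B}\Big)^2\Big\rceil,\quad \eta=\frac{2\omega}{M\sqrt n}.$$
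2. From $w^{(1)}=z$, iterate
$$w^{(k+1)}=\Pi_{\mathcal K}\big(w^{(k)}-\eta\,[\hat G(w^{(k)})+\lambda s^{(k)}]\big),$$
where $s^{(k)}$ is a subgradient of $\|\cdot\|_\circ$ at $w^{(k)}$ and $\Pi_{\mathcal K}$ is Euclidean projection.
3. Replace $z$ by the average of $w^{(1)},\dots,w^{(n)}$, and halve $B$.

Estimation through a vector field in place of a loss follows Juditsky et al. (2020), whose fields are monotone. Restarting with a shrinking penalty follows Agarwal et al. (2012).

### 4.3 Sparsistency Guarantee and Its Converse

Our main result is expressed through the ratio
$$\kappa:=d/T^{1/L}.$$

**Theorem 1.** *Let $T\ge2$.*

*(a) Let $\varepsilon\le1$ and $\delta\le1/2$. Under every law in $\mathcal P$, the estimator (2) satisfies $\|\hat w-w^*\|_1<\varepsilon$ with probability at least $1-\delta$, provided that*
$$N\ge Ce^{C\kappa}\,d^{2L+2}\,\frac{\log(p/\delta)}{\mu\varepsilon^2}.$$

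*(b) Let $\gamma\le1/10$, $\mu\le1/2$, $L\le d\le p$ and $\varepsilon\le c/T$. If an estimator satisfies $\|\hat w-w^*\|_1<\varepsilon$ with probability at least $3/4$ under every law in $\mathcal P$, then*
$$N\ge c\,\max\Big\{1,\frac{e^{c\kappa}}T\Big\}\,\frac{\log(1+p/d)}{\mu T\varepsilon^2}.$$

In the setting of (b), suppose that $1/\mu$, $1/\varepsilon$ and $\log p$ are bounded by polynomials in $d$. The required number of subjects is then polynomial in $d$ if and only if $\kappa=O(\log d)$, that is, $T\gtrsim(d/\log d)^L$. For $T=d^{\beta L}$ with fixed $\beta<1$, it is $\exp(\Theta(d^{1-\beta}))$.

Slightly above this threshold the problem is also computationally easy.

**Theorem 2.** *Suppose that $T\ge Cd^L$, or that $T\ge 2$ and $(\alpha,Z_1)$ has the same law as $(\alpha,Z_T)$. Let $\varepsilon\le1$, $\delta\le1/2$ and*
$$N\ge Cd^{2L}\,\frac{\log(p/\delta)}{\mu}\Big(1+\frac1{T\varepsilon^2}\Big).$$
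*Under Assumptions 1–3, Algorithm 1 returns $\hat w$ with $\|\hat w-w^*\|_1<\varepsilon$ with probability at least $1-\delta$. It uses a number of arithmetic operations and convex quadratic programs that is polynomial in $N,T,p$ and $1/\varepsilon$.*

For $T\ge Cd^L$, $\varepsilon\le c/T$ and constant $\delta$, this sample size is within a factor $Cd^{2L}\log(2d)$ of the lower bound.

**Corollary 3 (Sparsistency).** *Suppose every nonzero entry of $w^*$ has magnitude at least $w_{\min}\le1$. Take $\varepsilon=w_{\min}/2$ in Theorem 1(a) or Theorem 2. Setting to zero the entries of $\hat w$ of magnitude below $\varepsilon$ then recovers the signed support. Conversely, let $\gamma,\mu,d$ be as in Theorem 1(b), and let $w_{\min}\le c/(dT^{3/2})$. Recovering the support with probability $3/4$ then requires*
$$N\ge c\,e^{c\kappa}\,\frac{\log(1+p/d)}{\mu\,d^2T^3w_{\min}^2}.$$

The proofs are in the Appendix. The exponent has the following informal explanation. Consider an error $\Delta$ whose mass grows by a factor $r$ from each window to the next.

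- Feedback can use window $l$ to cancel the random fluctuation of window $l+1$. This fails with probability $e^{-\Theta(d/r^2)}$.
- What remains is a random walk. Its steps come from window $1$, and it must stay for $T$ periods within the range set by window $L$. This fails with probability $e^{-\Theta(dr^{2L-2}/T)}$.

The two exponents agree when $r^{2L}=T$, and both then equal $\kappa$. The upper bound shows that no feedback mechanism hides an error better.

Exponential lower bounds for Markov random fields usually come from strong interactions (Santhanam and Wainwright, 2012). The hard instances here have $\|w^*\|_1\le2L\varepsilon$.

## 5. Adverse Drug Reaction Discovery

Take the exposures to be drugs and the outcome to be a condition. To screen all drug–condition pairs, apply Theorem 1(a) or Theorem 2 to each condition and divide $\delta$ by the number of conditions. Each condition may have its own patient-specific baselines.

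The lower bound is an instance of confounding by indication. In one population, all patients have the same risk and no drug has any effect. In the other, up to $d$ drugs change the risk, and prescribing gradually adapts to each patient's frailty in a way that exactly offsets the change. The two populations produce identically distributed records until an event of probability at most $CTe^{-c\kappa}$ occurs. Replacing $X_t$ by $\mathbf 1-X_t$ reverses the signs, so the hidden effects may be protective or harmful. The bound applies to any analysis of such records, including MSCCS, Hawkes process fits (Bao et al., 2017) and the procedure of Geng et al. (2018).

The number of windows is a design choice with a large worst-case cost. With one window, the necessary record length is nearly linear in the number of relevant drugs. With three windows, the number used by Geng et al., it is nearly cubic. These are worst-case statements, and we report no experiments.

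## 6. Conclusion

With fixed effects and feedback, the sample complexity of learning a temporal template is governed by $d/T^{1/L}$. Our results concern binary exposures, equal windows and the directed outcome model of Assumption 1. They do not analyze the undirected square root likelihood. We have not matched the constants in the exponent, and we do not know whether polynomial time is possible for $(d/\log d)^L\lesssim T\ll d^L$.

## Appendix

Section A.1 recalls two concentration inequalities, and Section A.2 proves two technical lemmas. Section A.3 contains the two population results on which the upper bounds rest. Sections A.4–A.6 prove the theorems.

### A.1 Concentration Inequalities

**Lemma 1 (Freedman, 1975).** *Let $D_1,\dots,D_m$ be martingale differences with $|D_k|\le b$, and let $V$ be the sum of their conditional variances. For $v,x>0$,*
$$\mathbb P\Big(\Big|\sum_kD_k\Big|\ge\sqrt{2vx}+\tfrac23bx,\ \ V\le v\Big)\le2e^{-x}.$$

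For independent variables this is Bernstein's inequality.

**Lemma 2 (Hoeffding, 1963).** *If $\xi$ is the centered average of $n$ independent Bernoulli variables, then $\log\mathbb Ee^{\theta\xi}\le\theta^2/(8n)$. Consequently, if each of $\xi_1,\dots,\xi_t$ has this form conditionally on the past, then $\mathbb P(|\sum_s\xi_s|\ge x)\le2e^{-2nx^2/t}$.*

### A.2 Technical Lemmas

**Lemma 3.** *Let $X$ have independent Bernoulli coordinates with means in $[\gamma,1-\gamma]$. Let $\|v\|_0\le s$, $a=\|v\|_1$, $W=v\cdot(X-\mathbb EX)$ and $0\le y\le\gamma/2$. Then:*

*(i) $\log\mathbb Ee^{\theta W}\ge\theta ya-2sy^2/\gamma$ for all $\theta\ge0$;*

*(ii) $\mathbb P(W\ge ya)\ge(\gamma/24)^2e^{-2sy^2/\gamma}$.*

*Proof.* Assume $v\ne0$. Let $P$ be the law of $X$, with means $p_j$. Let $Q$ be the product law with means $q_j=p_j+y\operatorname{sign}(v_j)$. Then $\mathbb E_QW=ya$, and
$$\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2=\prod_{j:v_j\neq0}\Big(1+\frac{y^2}{p_j(1-p_j)}\Big)\le e^{2sy^2/\gamma}.$$
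By Jensen's inequality, $\mathrm{KL}(Q\|P)\le2sy^2/\gamma$ and $\log\mathbb E_Pe^{\theta W}\ge\theta\,\mathbb E_QW-\mathrm{KL}(Q\|P)$. This proves (i).

Under $Q$, the variable $U=W-ya$ is a sum of independent centered terms, and $q_j(1-q_j)\ge\gamma/4$. Hence
$$\mathbb E_QU^4\le(3+4/\gamma)(\mathbb E_QU^2)^2\le(6/\gamma)(\mathbb E_QU^2)^2 .$$
Hölder's inequality gives $(\mathbb E_Q|U|)^2\ge(\mathbb E_QU^2)^3/\mathbb E_QU^4\ge(\gamma/6)\,\mathbb E_QU^2$. Also $\mathbb E_Q|U|=2\mathbb E_QU_+\le2\sqrt{\mathbb E_QU^2\;Q(U\ge0)}$. So $Q(U\ge0)\ge\gamma/24$. Finally, $Q(A)^2\le P(A)\,\mathbb E_P(dQ/dP)^2$ for every event $A$, which proves (ii). ∎

**Lemma 4.** *Let $\mathcal U$ be a finite family of statistics $U(w)=\sum_tq_tV_t(w)$. Here each $q_t$ is a function of the record that does not depend on $w$, and $|q_t|\le\bar q_t$ for constants with $\sum_t\bar q_t\le2$. Put*
$$\Lambda=\log(4|\mathcal U|pL/\delta),\qquad\zeta=\sqrt{\mu\Lambda/N},$$
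*and suppose $N\mu\ge\Lambda$. With probability at least $1-\delta$, for all $U\in\mathcal U$ and all $\|w\|_1\le\omega$,*
$$|(\hat{\mathbb E}-\mathbb E)U(w^*)|\le C\zeta,\qquad|(\hat{\mathbb E}-\mathbb E)(U(w)-U(w^*))|\le C\zeta\|\Delta\|_1 .$$

*Proof.* Expanding $V_t(w)=V_t(w^*)e^{\Delta\cdot Z_t}$ gives
$$U(w)=\sum_{m\ge0}\frac1{m!}\sum_{j\in[pL]^m}\Delta_{j_1}\cdots\Delta_{j_m}U_j,\qquad U_j:=\sum_tq_tV_t(w^*)Z_{t,j_1}\cdots Z_{t,j_m}.$$
We have $|U_j|\le2e^\omega$ and $\mathbb E|U_j|\le2\mathbb E\alpha$, so $\mathbb EU_j^2\le C\mu$. Apply Lemma 1 with $x=(m+1)\Lambda$, and note that $\Lambda/N\le\zeta$. This gives $|(\hat{\mathbb E}-\mathbb E)U_j|\le C(m+1)\zeta$ for all $U$, $m$ and $j$, except with probability
$$\sum_{m\ge0}2|\mathcal U|(pL)^me^{-(m+1)\Lambda}\le\delta .$$
The term $m=0$ gives the first claim. The second follows from $\sum_{m\ge1}(m+1)R^m/m!\le CR$ for $R=\|\Delta\|_1\le2\omega$. ∎

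### A.3 Auxiliary Results

Write $a_l:=\|\Delta_l\|_1$, $a_{<l}:=\sum_{m<l}a_m$ and $R:=\|\Delta\|_1$. Every $u_t$ lies in the interval $[u_-,u_+]$, whose endpoints are the sums of the negative and of the positive entries of $\Delta$. This interval contains $0$ and has length $R$. We also have
$$u_{t+1}-u_t=\sum_{m=1}^L\Delta_m\cdot(X_{t+2-m}-X_{t+1-m}).\tag{3}$$
For any $l$, the terms of (3) with $m<l$ total at most $a_{<l}$ in absolute value. The terms with $m\ge l$ total $\Delta_l\cdot X_{t+2-l}$ plus an $\mathcal H_{t+2-l}$-measurable quantity.

**Lemma 5 (Separation).** *Let $\|\Delta\|_0\le2d$ and $0<R\le2\omega$. There are $t<T$ and $F\in\mathcal F$ such that*
$$\big|\tilde{\mathbb E}[F(Z_t)(e^{u_{t+1}}-e^{u_t})]\big|\ge c\,e^{-C\kappa}R/T.$$

*Proof.* Put $s=2d$, $r_0=16/\gamma$ and $r=\max\{r_0,T^{1/(2L)}\}$. Then $d/r^2\le\kappa$ and $r^{L-1}\le CT$.

Let $l$ be the largest index with $a_l\ge ra_{<l}$. The index $1$ always qualifies. For each $m>l$ we have $a_{<m}+a_m\le2r\,a_{<m}$, so
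$$R\le(2r)^{L-l}(a_l+a_{<l})\le2(2r)^{L-l}a_l.\tag{4}$$

*Case 1: $l\ge2$.* Let $D$ be the sum of the terms $m\ge2$ in (3), with $t=1$. It is a linear form in $Z_1$ with at most $4d$ nonzero coefficients, and
$$|u_2-u_1-D|\le a_1\le a_l/r.$$
Moreover $D=W+H+E$, where $W=\Delta_l\cdot(X_{3-l}-\tilde{\mathbb E}[X_{3-l}\mid\mathcal H_{3-l}])$, the variable $H$ is $\mathcal H_{3-l}$-measurable, and $|E|\le a_l/r$.

Apply Lemma 3(ii) conditionally on $\mathcal H_{3-l}$ with $y=3/r$. Take $v=\Delta_l$ if $H\ge0$, and $v=-\Delta_l$ otherwise. This gives $\tilde{\mathbb P}(|D|\ge2a_l/r)\ge ce^{-C\kappa}$.

Let $F$ be the indicator of the more probable of the events $\{D\ge2a_l/r\}$ and $\{D\le-2a_l/r\}$. On that event $e^{u_2}-e^{u_1}$ has constant sign and magnitude at least $e^{-2\omega}a_l/r$. By (4), $a_l/r\ge cR/r^{L-1}\ge cR/T$, which proves the claim.

*Case 2: $l=1$ and $T\ge r_0^{2L}$.* Now $r^{2L}=T$ and $R\le(2r)^{L-1}a_1$. Set
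$$y=\frac{8R}{a_1(T-1)},\qquad\theta=\frac{4sy}{\gamma a_1},\qquad g=\frac{2sy^2}\gamma .$$
Then $y\le16(2r)^{L-1}/r^{2L}\le8/r\le\gamma/2$, and $\theta ya_1-2sy^2/\gamma=g$. Also
$$\theta R=\frac{g(T-1)}4=\frac{32sR^2}{\gamma a_1^2(T-1)}\le\frac{Cd\,r^{2L-2}}{T}=C\kappa.\tag{5}$$

Let $\bar u=\tilde{\mathbb E}[u_{t+1}\mid\mathcal H_{t+1}]$. Lemma 3(i), applied with $v=-\Delta_1$, and convexity give
$$\tilde{\mathbb E}[e^{-\theta u_{t+1}}\mid\mathcal H_{t+1}]\ge e^ge^{-\theta\bar u}\ge e^ge^{-\theta u_t}\big(1-\theta(\bar u-u_t)\big).$$
Furthermore $\bar u-u_t\le\tilde{\mathbb E}[e^{u_{t+1}-u_t}-1\mid\mathcal H_{t+1}]$. Define
$$\Psi_t:=\tilde{\mathbb E}e^{-\theta u_t},\qquad J_t:=\tilde{\mathbb E}\big[e^{-(\theta+1)u_t}(e^{u_{t+1}}-e^{u_t})\big].$$
Taking expectations yields $\Psi_{t+1}\ge e^g(\Psi_t-\theta J_t)$.

Suppose that $\theta J_t\le(1-e^{-g/2})\Psi_t$ for every $t<T$. Then $\Psi_T\ge e^{g(T-1)/2}\Psi_1=e^{2\theta R}\Psi_1$. This is impossible, because $u_1$ and $u_T$ lie in an interval of length $R$, so that $\Psi_T\le e^{\theta R}\Psi_1$. Hence some $t<T$ has
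$$J_t\ge\theta^{-1}(1-e^{-g/2})\,e^{-\theta u_+}.$$

On $[u_-,u_+]$, the function $x\mapsto e^{-(\theta+1)(x-u_-)}$ is positive, decreasing and at most $1$. It is therefore a probability mixture of indicators $\mathbf 1\{x\le\tau\}$. So some $F=\mathbf 1\{u_t\le\tau\}$ satisfies
$$\tilde{\mathbb E}[F(e^{u_{t+1}}-e^{u_t})]\ge e^{(\theta+1)u_-}J_t\ge\frac g{2\theta}\,e^{-g/2-\theta R-2\omega}\ge\frac{2R}{T-1}\,e^{-3\theta R-2\omega}.$$
The claim follows from (5).

*Case 3: $l=1$ and $T<r_0^{2L}$.* Here $a_1\ge cR$ and $d\le C\kappa$. Let $F=\mathbf 1\{u_1\le u_-\}$. This event prescribes at most $2d$ exposure values, so it has probability at least $\gamma^{2d}\ge e^{-C\kappa}$ by Assumption 2. On it, $u_2\ge u_1=u_-$. Assumption 2 also gives $\tilde{\mathbb E}[u_2-u_-\mid\mathcal H_2]\ge\gamma a_1$. Therefore
$$\tilde{\mathbb E}[F(e^{u_2}-e^{u_1})]\ge e^{-2\omega}\gamma^{2d+1}a_1\ge ce^{-C\kappa}R.\qquad∎$$

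Let $G(w):=\mathbb E\hat G(w)$, and let $S$ be the support of $w^*$.

**Lemma 6 (The field points toward the truth).** *Let $\|w\|_1\le\omega$ and $x=\|\Delta\|_\circ$. Then*
$$(w-w^*)\cdot G(w)\ \ge\ \frac{\mu e^{-2\omega}}{2\rho^{2L}}\,x^2\,\mathbf 1\{\|\Delta_S\|_\circ\ge x/4\}\ -\ \frac{2\mu e^{2\omega}R^2}T .$$
*The last term can be dropped if $(\alpha,Z_1)$ and $(\alpha,Z_T)$ have the same law.*

*Proof.* By (1),
$$(w-w^*)\cdot G(w)=\frac{\mathbb E\alpha}{T-1}\sum_{t<T}\tilde{\mathbb E}\big[u_t(e^{u_t}-e^{u_{t+1}})\big].$$
Let $f(u)=1+(u-1)e^u$. Then $0\le f(u)\le e^{2\omega}u^2/2$ for $|u|\le2\omega$. Direct expansion gives
$$u(e^u-e^{u'})=\big[e^u-e^{u'}-e^{u'}(u-u')\big]+f(u)-f(u'),$$
and the bracket is at least $e^{-2\omega}(u-u')^2/2$ for $|u|,|u'|\le2\omega$.

The terms in $f$ telescope to $\tilde{\mathbb E}f(u_1)-\tilde{\mathbb E}f(u_T)$. This is at least $-e^{2\omega}R^2/2$, and it is zero when the two laws agree. Since $\mathbb E\alpha/(T-1)\le4\mu/T$, it remains to prove that
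$$\tilde{\mathbb E}(u_{t+1}-u_t)^2\ge x^2/\rho^{2L}\qquad\text{when }\|\Delta_S\|_\circ\ge x/4 .$$

Let $b_l$ be the $\ell_1$ norm of the part of $\Delta_l$ on $S$, and choose $l$ to maximize $\rho^{L-l}b_l$. Then $x\le4L\rho^{L-l}b_l$, and so
$$a_{<l}\le x/\rho^{L-l+1}\le4Lb_l/\rho .$$
By Assumption 2,
$$\operatorname{Var}(\Delta_l\cdot X_{t+2-l}\mid\mathcal H_{t+2-l})\ge\frac\gamma2\|\Delta_l\|_2^2\ge\frac{\gamma b_l^2}{2d}=\Big(\frac{8Lb_l}\rho\Big)^2 .$$
The remark after (3) and the triangle inequality in $L^2(\tilde{\mathbb P})$ now give
$$\big(\tilde{\mathbb E}(u_{t+1}-u_t)^2\big)^{1/2}\ge\frac{8Lb_l}\rho-a_{<l}\ge\frac{4Lb_l}\rho\ge\frac x{\rho^L}.\qquad∎$$

### A.4 Proof of Theorem 1(a)

Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By Sauer's (1972) lemma, they induce at most $(2^m+1)^{m+1}$ functions on $\{0,1\}^m$. Hence $\log|\mathcal F|\le C(d^2+d\log p)$.

Apply Lemma 4 to the statistics $U=F(Z_t)(V_{t+1}-V_t)$ with $t<T'$ and $F\in\mathcal F$. Here $\Lambda\le Cd^2\log(p/\delta)$, so $N\mu\ge\Lambda$. With probability at least $1-\delta$, we have $|(\hat{\mathbb E}-\mathbb E)U(w)|\le C\zeta$ for all these statistics and all feasible $w$.

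The template $w^*$ is feasible in (2), and $\mathbb EU(w^*)=0$. It follows that $\max_U|\mathbb EU(\hat w)|\le C\zeta$.

Now apply (1) and Lemma 5 to $\Delta=w^*-\hat w$ and the first $T'$ periods. Since $d/(T')^{1/L}\le\kappa+1/2$, we obtain
$$\|\hat w-w^*\|_1\le Ce^{C\kappa}\,T'\zeta/\mu\le Ce^{C\kappa}d^{L+1}\sqrt{\frac{\log(p/\delta)}{\mu N}} .$$
This is less than $\varepsilon$ under the stated condition on $N$. ∎

### A.5 Proof of Theorem 2

**Sampling error.** The $j$th coordinate of $\hat G(w)$ is $\hat{\mathbb E}\sum_tq_tV_t(w)$, where
$$q_t=\frac{Z_{t-1,j}\mathbf 1\{t>1\}-Z_{t,j}\mathbf 1\{t<T\}}{T-1}.$$
Lemma 4 applies to this family with $\delta/3$ in place of $\delta$, and with $\Lambda\le C\log(p/\delta)$.

At $w^*$ we can improve on Lemma 4. Each $q_t$ is $\mathcal G_t$-measurable, and $\sum_tq_t=0$. Thus $N\hat G_j(w^*)$ is the sum, over subjects and periods, of the martingale differences $q_t(V_t(w^*)-\alpha)$. They are bounded by $C/T$, and their conditional variances total at most $C\sum_i\alpha_i/T$.

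By Lemma 1 and $N\mu\ge\Lambda$, we have $\sum_i\alpha_i\le CN\mu$ with probability at least $1-\delta/3$. A second application of Lemma 1, with a union bound over $j$, gives $\|\hat G(w^*)\|_\infty\le C\zeta/\sqrt T$ except with further probability $\delta/3$. Since $G(w^*)=0$, with probability at least $1-\delta$,
$$\|\hat G(w)-G(w)\|_\infty\le C\zeta\,(T^{-1/2}+R)\qquad\text{for all }\|w\|_1\le\omega.\tag{6}$$
The rest of the proof takes place on this event.

**One stage halves the error.** Suppose that $\|z-w^*\|_\circ\le B$ at the start of a stage. This holds initially. Then $w^*\in\mathcal K$, and every $w\in\mathcal K$ has $R\le x:=\|\Delta\|_\circ\le2B$. By Lemma 6, (6) and the definition of $\lambda$,
$$(w-w^*)\cdot\hat G(w)\ge\frac{8\lambda x^2}B\,\mathbf 1\{\|\Delta_S\|_\circ\ge x/4\}-Cx\Big(\frac{\mu B}T+\frac\zeta{\sqrt T}+\zeta B\Big).$$
The term $\mu B/T$ is absent when the laws of $(\alpha,Z_1)$ and $(\alpha,Z_T)$ agree. We have $\lambda\ge c\mu B/d^L$ and $B\ge\varepsilon$. The conditions on $T$ and $N$ therefore make the subtracted quantity at most $\lambda x/4$.

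Any subgradient $s$ of $\|\cdot\|_\circ$ at $w$ satisfies
$$(w-w^*)\cdot s\ge\|w\|_\circ-\|w^*\|_\circ\ge x-2\|\Delta_S\|_\circ .$$
This is at least $x/2$ when $\|\Delta_S\|_\circ<x/4$, and it is always at least $-x$. Since $8x^2/B-3x/2\ge-9B/128$, in both cases
$$(w-w^*)\cdot(\hat G(w)+\lambda s)\ge\lambda\Big(\frac x4-\frac{9B}{128}\Big).\tag{7}$$

Let $A_k=\hat G(w^{(k)})+\lambda s^{(k)}$, so that $\|A_k\|_2\le M$. Projection onto $\mathcal K$ does not increase the distance to $w^*$. Hence
$$\|w^{(k+1)}-w^*\|_2^2\le\|w^{(k)}-w^*\|_2^2-2\eta\,(w^{(k)}-w^*)\cdot A_k+\eta^2M^2 .$$
Summing over $k$ gives
$$\frac1n\sum_{k=1}^n(w^{(k)}-w^*)\cdot A_k\le\frac{2\omega M}{\sqrt n}\le\frac{\lambda B}{20}.$$
By (7) and convexity of the norm, the average iterate lies within $4(9/128+1/20)B\le B/2$ of $w^*$ in $\|\cdot\|_\circ$. The hypothesis therefore holds at the next stage. At termination, $\|z-w^*\|_1\le B<\varepsilon$.

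**Running time.** There are $O(\log(2d/\varepsilon))$ stages. In each, $n$ is polynomial in $p$, $d^L$, $1/\mu$ and $1/\varepsilon$, and we have $d^{2L}/\mu\le N$. Each projection is a convex quadratic program with $O(pL)$ variables and constraints. ∎

### A.6 Proof of Theorem 1(b)

We construct a null law $P_0$ and alternatives $P_1,\dots,P_K$. Under an alternative, exposures reveal the baseline at exactly the pace needed to conceal the template. Realizing a prescribed sequence of posterior beliefs by suitable signals is the splitting construction of Aumann and Maschler (1995). The work here is to make those beliefs follow the template while Assumption 2 holds. In this section, "the past" means the observed past.

**Notation.** Put
$$h=2\varepsilon,\qquad r=T^{1/(2L)},\qquad h_l=hr^{l-L},\qquad\sigma=2Lh,\qquad n=\lfloor d/L\rfloor,\qquad K=\lfloor p/d\rfloor .$$
Choose $K$ disjoint blocks of exposure types, each consisting of $L$ groups of $n$ types. Fix a block. For $1\le t\le T$, define
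$$x_{l,t}:=\frac1n\sum_{j\in\text{group }l}X_{t+1-l,j}-\frac12,\qquad u_t:=\sum_{l=1}^Lh_lx_{l,t},$$
$$M_t:=e^{u_t}+e^{-u_t}\big(\sigma^2-(e^{u_t}-1)^2\big)\frac{Y_t-\mu}{1-\mu}.\tag{8}$$
This definition of $u_t$ replaces the earlier one. Set $u_t=0$ for $t\le0$, and $M_0=1$. Since $|u_t|\le Lh/2$, we have $|\log M_t-u_t|\le Ch^2$.

We take the constant in $\varepsilon\le c/T$ so small that
$$\frac{h^2}8+|\log M_t-u_t|\le\frac h{40T}\le\frac{h_1}{40}\tag{9}$$
always holds. We also take it small enough that $Lh\le\min\{\omega,1/10\}$. Finally, let
$$D_{l,t}:=u_{t-l}-\sum_{m>l}h_mx_{m,t}.$$
This quantity is known before period $t+1-l$, in which $x_{l,t}$ is drawn.

**The null law.** Let $w^*=0$ and $\alpha=\mu$, so that $Y_t$ is Bernoulli$(\mu)$ whatever the past. Given the past, all exposures in a period are independent. In every block, the members of group $l$ are drawn in period $t+1-l$ with mean $1/2+\beta_{l,t}$, chosen as follows.

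- For $l\ge2$, $\beta_{l,t}$ is $D_{l,t}/h_l$ clipped to $[-1/4,1/4]$.
- For $l=1$, $\beta_{1,t}\in[-1/4,1/4]$ solves $\mathbb E_0[e^{u_t}\mid\text{past}]=M_{t-1}$. Equivalently,
$$\log\mathbb E_0[e^{h_1x_{1,t}}\mid\text{past}]=D_{1,t}+\log M_{t-1}-u_{t-1}.\tag{10}$$

If (10) has no such solution, we say that the block *fails*. From that period onward all its exposures are fair coins, and its $\beta$'s are zero. Exposures not otherwise specified are also fair coins. This law belongs to $\mathcal P$.

The left side of (10) is continuous and strictly increasing in $\beta_{1,t}$. By Jensen's inequality and Lemma 2, it lies between $h_1\beta_{1,t}$ and $h_1\beta_{1,t}+h_1^2/8$. So a solution exists whenever the right side has absolute value at most $h_1/5$.

**Failure is rare.** Let $\xi_{l,t}=x_{l,t}-\beta_{l,t}$. Let $\mathcal E$ be the event that, for all $l\le L$ and $t\le T$,
$$|\xi_{l,t}|\le\frac1{40r}\qquad\text{and}\qquad\Big|\sum_{s=1}^t\xi_{1,s}\Big|\le\frac{r^{L-1}}{10}.$$
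We have $r^{2L-2}/T=r^{-2}$ and $n/r^2\ge\kappa/(2L)$. Lemma 2 and a union bound therefore give $P_0(\mathcal E^c)\le CTe^{-c\kappa}$.

We claim that no clipping or failure occurs on $\mathcal E$. Suppose none has occurred before period $s$. For $1\le t<s$, (9) and (10) give
$$|u_t-u_{t-1}-h_1\xi_{1,t}|=|h_1\beta_{1,t}-D_{1,t}|\le\frac h{40T}.$$
Hence, for all $t<s$,
$$|u_t-u_{t-1}|\le\frac{h_1}{20},\qquad|u_t|\le\frac h{10}+\frac h{40}=\frac h8 .$$

Consider group $l$ in period $s$, with $t=s+l-1\in[1,T]$. If $l=L$, then $|D_{L,t}|=|u_{s-1}|\le h_L/8$. If $l<L$, group $l+1$ was not clipped in period $s-1$. Therefore
$$|D_{l,t}|=|u_{s-1}-u_{s-2}-h_{l+1}\xi_{l+1,t}|\le\frac{h_1}{20}+\frac{h_l}{40}\le\frac{h_l}8 .$$
So no group is clipped in period $s$. By (9), the right side of (10) has absolute value at most $h_1/8+h_1/40<h_1/5$, so the block does not fail. This proves the claim, and thus
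$$P_0(\text{the block fails})\le\min\{1,\ CTe^{-c\kappa}\}.\tag{11}$$

**The alternatives.** Define $P_k$ using the variables $u_t$ and $M_t$ of block $k$. Draw a uniform hidden sign $\pm$ and set $\alpha_0=\mu(1\pm\sigma)$. Given everything earlier, let $Y_t$ be Bernoulli$(\alpha_0e^{-u_t})$.

This is Assumption 1 with coefficient $-h_l/n$ on each member of group $l$ in window $l$, and with baseline $\alpha=\alpha_0\exp(\sum_lh_l/2)$. Assumption 3 holds. The template has $\ell_1$ norm between $h$ and $Lh$.

All exposures follow the null rules, except for group $1$ of block $k$ before that block fails. In period $t\ge1$, given the past and the sign, this group takes the value $x\in\{0,1\}^n$ with probability
$$P_0(x\mid\text{past})\,\frac{\sigma\pm(e^{u_t(x)}-1)}{\sigma\pm(M_{t-1}-1)}.\tag{12}$$
The numerator is positive. The probabilities sum to one because $\mathbb E_0[e^{u_t}\mid\text{past}]=M_{t-1}$.

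**The laws agree until failure.** We show by induction that, until failure, $\mathbb E_k[\alpha_0\mid\text{past}]=\mu M_{t-1}$ just before $X_t$ is drawn. This holds at $t=1$. It is equivalent to the two signs having posterior probabilities $(\sigma\pm(M_{t-1}-1))/(2\sigma)$.

Averaging (12) over these probabilities gives $P_0(x\mid\text{past})$, so $X_t$ has its null conditional law. By Bayes' rule, the posterior probabilities then become $(\sigma\pm(e^{u_t}-1))/(2\sigma)$. The posterior mean of $\alpha_0$ is now $\mu e^{u_t}$, and its posterior variance is $\mu^2(\sigma^2-(e^{u_t}-1)^2)$.

It follows that $Y_t$ has conditional mean $\mu e^{u_t}e^{-u_t}=\mu$, as under $P_0$. Since $Y_t$ is binary, the next posterior mean is given by linear regression on $Y_t$:
$$\mu e^{u_t}+\frac{\operatorname{Cov}_k(\alpha_0,Y_t\mid\text{past})}{\mu(1-\mu)}\,(Y_t-\mu)=\mu M_t ,$$
where the equality is (8). This completes the induction.

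In particular, block $k$ fails with the same probability under $P_k$ and $P_0$. After failure the exposures still have their null conditional laws, and $Y_t$ has a conditional mean $q$ with $|q-\mu|\le C\mu h$. The Kullback–Leibler divergence of Bernoulli$(q)$ from Bernoulli$(\mu)$ is at most $(q-\mu)^2/(\mu(1-\mu))\le C\mu h^2$. The chain rule and (11) give
$$\mathrm{KL}(P_k\|P_0)\le C\mu Th^2\min\{1,\ Te^{-c\kappa}\}.\tag{13}$$

**The alternatives satisfy Assumption 2.** We show that (12) is a mixture of product laws with all means in $[1/10,9/10]$. The mixture label can then be drawn first and included in $\mathcal H_t$. Later draws do not depend on the label, so Assumption 1 is unaffected.

Let $\nu=h_1/n$ and $A_\pm=\exp\big(\sum_{l\ge2}h_lx_{l,t}\mp\tfrac32h_1\big)$. Since $|\log A_\pm|\le3Lh/2$, we have $|A_\pm-1|<\sigma$. Define
$$f_j^+=e^{\nu(x_j+1)}>1,\qquad f_j^-=e^{\nu(x_j-2)}<1 .$$
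For either sign, $e^{u_t(x)}=A_\pm\prod_{j=1}^nf_j^\pm$. Telescoping the product gives
$$\sigma\pm(e^{u_t(x)}-1)=\big[\sigma\pm(A_\pm-1)\big]+A_\pm\sum_{j=1}^n|f_j^\pm-1|\prod_{i<j}f_i^\pm .$$
Every term on the right is a product of positive functions of single coordinates. The two values of each such function differ by a factor of at most $e^\nu+1\le3$.

Under $P_0(\cdot\mid\text{past})$, the coordinates are independent with odds in $[1/3,3]$. Multiplying this law by any one term and normalizing gives a product law with odds in $[1/9,9]$. Hence $P_k\in\mathcal P$ whenever $\gamma\le1/10$.

**Conclusion of the proof.** The $K+1$ templates are at $\ell_1$ distance at least $2\varepsilon$ from one another. An estimator as in the theorem therefore yields disjoint events $E_0,\dots,E_K$ with $P_k^{\otimes N}(E_k)\ge3/4$ for every $k$. Some $k\ge1$ then has $P_0^{\otimes N}(E_k)\le1/(4K)$. By the data processing inequality,
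$$N\,\mathrm{KL}(P_k\|P_0)\ge\tfrac34\log(3K)-\tfrac14\log4\ge\tfrac14\log(3K)\ge\tfrac14\log(1+p/d).$$
Together with (13), this proves Theorem 1(b). ∎

*Proof of Corollary 3.* The first claim follows from $\|\hat w-w^*\|_\infty<w_{\min}/2$. For the converse, use the construction above with $h=w_{\min}d\sqrt T$, which meets the required bound $h\le2c/T$. Every nonzero coefficient has magnitude at least $h_1/n\ge h/(d\sqrt T)=w_{\min}$. The $K+1$ templates have distinct supports, so support recovery again yields the events $E_0,\dots,E_K$. The bound follows from (13). ∎
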